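\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{babel}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cad}{C_{\mathrm{ad}}}
\newcommand{\Cna}{C_{\mathrm{na}}}
\newcommand{\Csh}{C_{\mathrm{Sh}}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Adaptive Noisy Group Testing: Thinning Bounds, and Sharp Thresholds
for High Dilution with False Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the group testing model of Sejdinovic and Johnson, each defective item in
a pool is diluted with probability $u$, and false positives occur with
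probability $q$. We ask how many adaptively chosen tests are needed to find
$K$ defectives among $N$ items, where $K\to\infty$ and $K=o(N)$. If $u\to1$,
$q\ge1-u$ and $K(1-u)\to\infty$, we show that the sharp threshold for exact
recovery is $2K\log N/((1-u)\xi)$, where $\xi\in(0,1]$ solves
$\xi e^{1-\xi}=1-q$. If $o(K)$ errors are allowed, $\log N$ becomes
$\log(N/K)$, and a non-adaptive design decoded by a form of one-round belief
propagation is optimal among all adaptive strategies. Under the same error
criterion with $q=0$, adaptivity instead saves a fraction of the tests that
stays bounded away from zero as $u\to1$. A converse based on R\'enyi thinning
limits this saving to a constant factor. It also shows that for every fixed
$0<u<1$ and $0\le q<1$, no adaptive strategy attains the Shannon capacity of
the test.
\end{abstract}

\section{Introduction and Problem Outline}

Group testing goes back to Dorfman \cite{Dorfman}, who proposed screening
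pooled blood samples and retesting the members of the positive pools. His
procedure was already adaptive, in that later tests depended on earlier
results. How much is gained by this freedom has been a basic question of the
subject ever since (cf.\ \cite{AJS} and references therein).

Atia and Saligrama \cite{AS} treated noisy group testing as a channel coding
problem. Sejdinovic and Johnson \cite{SJ} combined their two sources of error
into a single model, which is the one studied here.
\begin{enumerate}
\item \textbf{False positives.} With probability $q$, a test is positive
whatever the pool contains.
\item \textbf{False negatives.} Each defective item in the pool is
independently diluted with probability $u$, and then has no effect on that
test.
\end{enumerate}
Because of dilution, the law of the outcome depends on how many defectives the
pool contains. A tester who could arrange for every pool to contain either no
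defectives or very many would not suffer from dilution at all. The problem is
to decide how far earlier outcomes can be used to build such pools.

\begin{definitn}\label{def:model}
The defective set $\cK$ is uniform among the $K$-subsets of $\{1,\dots,N\}$,
where $K=K(N)\to\infty$ and $K=o(N)$. The values of $K$, $u\in(0,1)$ and
$q\in[0,1)$ are known. A strategy chooses pools $x_1,\dots,x_T$, where $x_t$
may depend on the outcomes $Y_1,\dots,Y_{t-1}$, and returns an estimate $\hK$.
Given $\cK$ and the past, $Y_t=0$ with probability $\pi_{S_t}$ and $Y_t=1$
otherwise, where
\begin{equation}
S_t=|x_t\cap\cK|,\qquad \pi_s=(1-q)u^s .
\end{equation}
A sequence of strategies achieves \emph{exact recovery} if
$\PP(\hK=\cK)\to1$, and \emph{partial recovery} if
$\E|\hK\triangle\cK|=o(K)$. For fixed $u$ and $q$, the capacity $\Cad$ is the
supremum of $\liminf K\log(N/K)/T$ over strategies achieving partial recovery.
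The capacity $\Cna$ is defined in the same way for non-adaptive strategies.
\end{definitn}

Strategies may be randomised, but in converse proofs we may fix the best value
of the randomness. Logarithms are natural, and we write
\[
\eps=1-u,\qquad\gamma=-\log u,\qquad b=-\log(1-q).
\]
We call $T^*$ a \emph{sharp threshold} if, for every $\eta>0$, recovery is
possible with $(1+\eta)T^*$ tests and impossible with $(1-\eta)T^*$ tests.

The standard converse for adaptive testing is $\Cad\le\Csh$, where $\Csh$ is
the Shannon capacity of the channel from $S_t$ to $Y_t$ \cite{BJA,AJS}. For
noise that acts only on the Boolean outcome, it is tight:

\begin{thm}[\cite{CO}, Theorems 1.1 and 1.2]\label{thm:known}
Let $K=\lceil N^\theta\rceil$ with $0<\theta<1$, and suppose that each outcome
is obtained by passing the indicator of $\{S_t\ge1\}$ through a fixed binary
channel of capacity $\Csh>0$. Then $K\log(N/K)/\Csh$ is the sharp threshold
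for recovery up to $o(K)$ errors, with or without adaptivity.
\end{thm}

Under dilution, however, $\Csh$ does not depend on $u$, and for $q=0$ it
equals one bit. The bounds that do reflect dilution concern non-adaptive
designs. Arpino, Grometto and Bandeira \cite{AGB} showed that a suitable
Bernoulli design needs order $K\log N/\eps$ tests when $K=\Theta(N^\theta)$,
and Cheng, Jaggi and Zhou \cite{CJZ} gave bounds for general monotone tests.

The analysis in \cite{AS,SJ} rests on the informations
$I(X_{(i)};X_{(K-i)},Y)$, where $X_{(i)}$ records the participation in a test
of $i$ of the defectives and $X_{(K-i)}$ that of the others. Aldridge
\cite{Aldridge} applied these quantities to adaptive testing, viewed as coding
with feedback. The difficulty is that adaptivity makes the entries of $X$
dependent.

Two observations in \cite{SJ} guide our approach. The first is that dilution
is a thinning in the sense of R\'enyi. We find that revealing some of the
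defectives is also a thinning, whatever the dependence in $X$. The second is
that, for constant $i$, the information above gains a factor $\log K$ when
$q=0$. This gain cannot carry over to the total number of tests, which is at
least of order $K\log(N/K)$. We show that the same singularity at $q=0$
changes the value of adaptivity.

The remainder of the paper is arranged as follows. Section \ref{sec:bounds}
proves converses for arbitrary adaptive strategies, including $\Cad<\Csh$ for
all fixed $u$ and $q$. Section \ref{sec:bp} gives efficient decoders. When
$\eps\to0$, $q\ge\eps$ and $K\eps\to\infty$, these match the converses, and
the sharp thresholds for partial and exact recovery are
\begin{equation}\label{eq:main}
\frac{2K\log(N/K)}{\eps\,\xi(b)}\qquad\text{and}\qquad
\frac{2K\log N}{\eps\,\xi(b)} .
\end{equation}
Here $\xi(b)\in(0,1]$ solves $\xi e^{1-\xi}=e^{-b}$. We also find the sharp
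threshold for exact recovery at every fixed $u$ and $q>0$, provided
$K=N^{1-o(1)}$. Section \ref{sec:fn} shows that for $q=0$ the ratio
$\Cad/\Cna$ stays bounded away from both $1$ and $\infty$ as $u\to1$.

\section{Asymptotic Bounds}\label{sec:bounds}

Write $h(\cdot)$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative
entropy. The thinning $\alpha\circ S$ of a count $S$ is
$\mathrm{Bin}(S,\alpha)$ given $S$, and is taken to be conditionally
independent of the outcome $Y$.

Our first lemma is a randomised form of the genie argument of
\cite{AS,Aldridge}. It plays a role similar to that of the dependence balance
bound of Hekstra and Willems \cite{HW} for channels with feedback.

\begin{lemma}\label{lem:thin}
Any deterministic strategy with $\E|\hK\triangle\cK|=\delta K$ satisfies, for
every $\alpha\in[0,1)$,
\begin{equation}\label{eq:thin}
\sum_{t=1}^T I(S_t;Y_t|\alpha\circ S_t)\ge(1-\alpha-\delta)K\log\frac NK-2K .
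\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\cG$ contain each member of $\cK$ independently with probability
$\alpha$, and set $A_t=|x_t\cap\cG|$. The strategy does not see $\cG$, so
$\cG$ is independent of the outcomes given $\cK$. Hence $A_t$ is
$\mathrm{Bin}(S_t,\alpha)$ given $(\cK,Y^t)$. On the other hand, $A_t$ is a
function of $(\cG,Y^{t-1})$. Therefore
\begin{align*}
I(\cK;Y^T|\cG)&=\sum_t\bigl[H(Y_t|\cG,Y^{t-1})-H(Y_t|S_t)\bigr]\\
&\le\sum_t\bigl[H(Y_t|A_t)-H(Y_t|S_t,A_t)\bigr],
\end{align*}
which is the left side of \eqref{eq:thin}.

A random subset of the items with expected size $aK$ has entropy at most
$Nh(aK/N)\le aK\log(eN/(aK))$. Since
$H(\cG|\cK)=Kh(\alpha)\ge\alpha K\log(1/\alpha)$ and
$\delta\log(e/\delta)\le1$, this gives
\begin{align*}
I(\cK;\cG)&\le\alpha K\log(N/K)+K,\\
H(\cK|Y^T)&\le H(\hK\triangle\cK)\le\delta K\log(N/K)+K .
\end{align*}
To finish, use $H(\cK)\ge K\log(N/K)$ in
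$I(\cK;Y^T|\cG)\ge H(\cK)-I(\cK;\cG)-H(\cK|Y^T)$.
\end{IEEEproof}

The proof applies to any discrete test whose law depends only on $S_t$. For
example, suppose that $Y_t=S_t$, and take $1/\alpha=\lceil\log K\rceil$. The
integer $S_t-A_t/\alpha$ has variance at most $K/\alpha$, so each term of
\eqref{eq:thin} is at most $(\frac12+o(1))\log K$. Adaptive partial recovery
then needs $(2-o(1))K\log(N/K)/\log K$ tests, which is twice the counting
bound.

When $q>0$ we can afford to reveal all the defectives but one. For real
$s\ge0$, define
\begin{equation}
D(s)=d(\pi_{s+1}\|\pi_s),\qquad R=\max_{s=1,2,\dots}sD(s-1),
\end{equation}
and the log-likelihood ratios
\begin{equation}\label{eq:llr}
\ell_s(0)=\log u,\qquad\ell_s(1)=\log\frac{1-u\pi_s}{1-\pi_s}.
\end{equation}
Increasing $s$ amounts to ORing the outcome with independent noise, so $D$ is
non-increasing. We work in two regimes:
\begin{itemize}
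\item[(F)] $u,q\in(0,1)$ are fixed;
\item[(H)] $\eps\to0$, $\eps\le q<1$ and $K\eps\to\infty$.
\end{itemize}
In both, the ratio $r=e^{\ell_s}$ lies in $[u,1+\eps/q]$, and hence in a fixed
compact subset of $(0,\infty)$. On such a set, each of $r\log r-r+1$,
$r-1-\log r$ and $\log^2r$ is within constant factors of $(r-1)^2$. Writing
$\E_s$ for expectation when $\PP(Y=0)=\pi_s$, we have
$\E_{s+1}\ell_s=D(s)$, and there is a constant $c$ such that
\begin{equation}\label{eq:moments}
\max\{\E_{s+1}\ell_s^2,\ \E_s\ell_s^2,\ -\E_s\ell_s\}\le cD(s).
\end{equation}

The next proof compares the true defective set with the same set less one
item. Scarlett \cite{Scarlett} used such a change of measure to obtain lower
bounds of order $K\log K$.

\begin{lemma}\label{lem:one}
Fix $\eta\in(0,1)$. In regime (F) or (H), the following hold for all adaptive
strategies.

(i) If $T\le(1-\eta)K\log N/R$, then $\PP(\hK=\cK)\to0$.

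(ii) If $T\le(1-\eta)K\log(N/K)/R$, then
$\PP(|\hK\triangle\cK|\le\eta K/4)\to0$.
\end{lemma}

\begin{IEEEproof}
Put $\cL=\log N$ in (i) and $\cL=\log(N/K)$ in (ii). Let $P_B$ be the law of
$Y^T$ when the defective set is $B$. For $i\in\cK$, set
$L_i=\log[P_{\cK}(Y^T)/P_{\cK\setminus i}(Y^T)]$. Only tests containing $i$
contribute to $L_i$, so
\[
\sum_{i\in\cK}L_i=\sum_{t:S_t\ge1}S_t\,\ell_{S_t-1}(Y_t).
\]
Given $\cK$ and the past, the $t$-th term has mean at most $R$. By
\eqref{eq:moments}, its second moment is at most $cKR$. The centred sum is a
martingale with variance at most $cKRT\le cK^2\cL$. Thus, with probability
$1-o(1)$,
\begin{equation}\label{eq:sumL}
\sum_{i\in\cK}L_i\le(1-\eta+o(1))K\cL .
\end{equation}

Now choose $i$ uniformly from $\cK$. Let $\PP'$ be the law under which the
outcomes are instead generated from $B=\cK\setminus i$. For any event $E$ and
any real $\tau$,
\begin{equation}\label{eq:com}
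\PP(E,\,L_i\le\tau)\le e^\tau\,\PP'(E).
\end{equation}
Taking $E$ to be the whole space shows that $\E\max(-L_i,0)\le1$. Hence the
negative terms in \eqref{eq:sumL} total $o(K\cL)$ with probability $1-o(1)$.

Under $\PP'$, given $B$ and $Y^T$, the item $i$ is uniform outside $B$. In (i)
take $E=\{\hK=\cK\}$, so that $\PP'(E)\le1/(N-K+1)$. In (ii) take
$E=\{i\in\hK,\ |\hK|\le2K\}$, so that $\PP'(E)\le2K/(N-K+1)$. With
$\tau=(1-\eta/2)\cL$, the right side of \eqref{eq:com} tends to zero in both
cases. By Markov's inequality, with probability $1-o(1)$ only $o(K)$ members
of $\cK$ satisfy both $E$ and $L_i\le\tau$.

If recovery succeeds, then $E$ holds for at least $(1-\eta/4)K$ members of
$\cK$. Outside an event of probability $o(1)$, success therefore forces
$\sum_iL_i\ge(1-3\eta/4-o(1))K\cL$, which contradicts \eqref{eq:sumL}.
\end{IEEEproof}

To evaluate $R$, note that differentiation gives
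\begin{equation}\label{eq:xi}
\xi(b)=\sup_{\lambda>0}\frac{\lambda}{e^{b+\lambda}-1},\qquad b\ge0,
\end{equation}
with maximiser $\lambda=1-\xi(b)$ when $b>0$. The function $\xi$ is continuous
and tends to zero at infinity. Since $\log\xi(b)=\xi(b)-1-b$, it follows that
$\log\xi$ is uniformly continuous on $[0,\infty)$.

\begin{lemma}\label{lem:est}
For $q>0$ the maximum defining $R$ is attained. If $q\ge\eps$, there is
$\sigma\in(0,1/\gamma)$ such that
\begin{equation}\label{eq:est}
\sigma D(\sigma)\ge\frac\eps2\,\xi(b+\gamma),\qquad
R\le\frac{\eps}{2u}\,\xi(b-\gamma).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Set $z=b+\gamma(s+1)$, $g=e^\gamma-1=\eps/u$ and $y=g/(e^z-1)$. Then
\[
D(s)=e^{-z}(g-\gamma)+(1-e^{-z})\bigl(-\log(1-y)-y\bigr).
\]
We have $\gamma^2/2\le g-\gamma\le g^2/2$ and
\begin{equation}\label{eq:log}
\frac{y^2}2\le-\log(1-y)-y\le\frac{y^2}{2(1-y)} .
\end{equation}
Substituting these bounds gives
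\[
\frac{\gamma^2}{2(e^z-1)}\le D(s)\le\frac{g^2}{2(e^z-e^\gamma)} .
\]
In particular $sD(s-1)\to0$ as $s\to\infty$.

For the first part of \eqref{eq:est}, let $\gamma\sigma$ be the maximiser for
$\xi(b+\gamma)$ in \eqref{eq:xi}, and use $\gamma\ge\eps$. For the second,
$q\ge\eps$ means that $b\ge\gamma$. Taking $\lambda=\gamma(s+1)$ in
\eqref{eq:xi} gives $(s+1)D(s)\le g^2u\,\xi(b-\gamma)/(2\gamma)$, and
$g^2u/\gamma\le\eps/u$.
\end{IEEEproof}

At $q=0$ we have $D(0)=\infty$. This is the singularity behind the factor
$\log K$ in \cite{SJ}, and it makes the argument of Lemma \ref{lem:one}
useless. Lemma \ref{lem:thin} still applies. In the next statement, $S$ ranges
over all laws on $\{0,1,\dots,\infty\}$, with $\pi_\infty=0$,
$0\circ\infty=0$ and $\alpha\circ\infty=\infty$ for $\alpha>0$.

\begin{thm}\label{thm:thin}
For fixed $u\in(0,1)$ and $q\in[0,1)$,
\begin{equation}\label{eq:Cthin}
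\Cad\le\max_S\,\inf_{0\le\alpha<1}\frac{I(S;Y|\alpha\circ S)}{1-\alpha}.
\end{equation}
In particular:

(i) $\Cad<\Csh$;

(ii) $\Cad\le2\log(1/u)$;

(iii) if $q=0$ and $u\le10^{-4}$, then $\Cad\le\log2-h(u)/50$.
\end{thm}

\begin{IEEEproof}
Write $A=\alpha\circ S$. The quantity $I(S;Y|A)=H(Y|A)-H(Y|S)$ is concave in
the law of $S$. It is also upper semicontinuous on this compact set of laws,
because $H(Y|A)$ is the decreasing limit of the continuous functions
$H(Y|\min(A,m))$. Average the laws of $S_1,\dots,S_T$ and pass to a convergent
subsequence in $N$. Lemma \ref{lem:thin} then gives \eqref{eq:Cthin}, and
semicontinuity shows that the maximum is attained.

(i) Suppose that some $S$ gives a value of at least $\Csh$. Taking $\alpha=0$
shows that $S$ maximises $I(S;Y)$. Any mass at $0<s<\infty$ can be divided
between $0$ and $\infty$ without changing the law of $Y$, and this strictly
decreases $H(Y|S)$. So $S$ is supported on $\{0,\infty\}$. But then
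$\frac12\circ S$ determines $S$, and the infimum is zero, a contradiction.

(ii) The outcome can be generated from a $\mathrm{Poisson}(\gamma s)$ variable
by checking whether it is zero and then adding false positives. By data
processing,
\begin{equation}\label{eq:poi}
d(\pi_s\|\pi_\mu)\le\gamma\bigl(s\log(s/\mu)-s+\mu\bigr).
\end{equation}
Take $\alpha=1/2$, and use $I(S;Y|A)\le\E\,d(\pi_S\|\pi_{2A+1})$. The value
$S=\infty$ contributes nothing. Given $S=s<\infty$, the mean of $2A+1$ is
$s+1$. So \eqref{eq:poi} gives $I(S;Y|A)\le\gamma$, as required, provided that
$\E\log(2A+1)\ge\log s$ for each $s\ge1$.

To check this, write $2A+1=s+1+Z$, where $Z$ is a sum of $s$ independent
signs, and put $y=Z^2/(s+1)^2$. We have $\E Z^2=s$, $\E Z^4\le3s^2$ and
$1-y\ge(2s+1)/(s+1)^2$. By \eqref{eq:log},
\[
-\E\log(1-y)\le\frac{7s}{4(s+1)^2}\le2\log\frac{s+1}s .
\]
By the symmetry of $Z$,
$\E\log(2A+1)=\log(s+1)+\frac12\E\log(1-y)\ge\log s$.

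(iii) If $\PP(S=1)\ge1/50$, then $I(S;Y)\le\log2-h(u)/50$. Otherwise take
$\alpha=0.99$. The probability that $Y$ differs from the indicator of
$\{A\ge1\}$ is at most
\[
u+(1-\alpha)\PP(S=1)+(1-\alpha)^2\le4\cdot10^{-4}.
\]
The ratio in \eqref{eq:Cthin} is then at most $100\,h(4\cdot10^{-4})<0.36$.
\end{IEEEproof}

\section{Belief Propagation Reconstruction}\label{sec:bp}

Throughout this section we work in regime (F) or (H). Suppose that a set of
items is known to contain exactly $j\ge1$ defectives. Perform $T$ tests, each
containing each of these items independently with probability $p$. Define
$\sigma$ by $u^\sigma=(1-p\eps)^j$, so that a test is negative with
probability $\pi_\sigma$. Give item $i$ the score
\begin{equation}\label{eq:score}
\Lambda_i=\sum_{t:\,i\in x_t}\ell_\sigma(Y_t).
\end{equation}

The terms \eqref{eq:llr} are the first-round test-to-item messages of the
belief propagation decoder in \cite{SJ}, with the pool-dependent probability
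of a negative result replaced by $\pi_\sigma$. Thresholding \eqref{eq:score}
is a version of separate decoding of items, and its analysis below follows
\cite{MM,SC}. The use of later stages to turn partial recovery into exact
recovery follows \cite{Scarlett}.

\begin{lemma}\label{lem:score}
Let $p\to0$ and $m=TpD(\sigma)$. If $i$ is not defective, then
$\PP(\Lambda_i>\tau)\le e^{-\tau}$ for all $\tau$. If $i$ is defective, then
for each $\eta\in(0,1)$ there is a constant $c_\eta>0$ such that
$\PP(\Lambda_i\le(1-\eta)m)\le e^{-c_\eta m}$ for large $N$.
\end{lemma}

\begin{IEEEproof}
Given the defective set, the tests are independent. The participation of a
non-defective item is independent of the outcomes, and
$\E_\sigma e^{\ell_\sigma}=1$. So $\E e^{\Lambda_i}=1$, and Markov's
inequality applies.

A test containing a given defective item is negative with probability
\[
\frac{u\pi_\sigma}{1-p\eps}=(1-w)\pi_{\sigma+1}+w\pi_\sigma,\qquad
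w=\frac{up}{1-p\eps}\le p .
\]
By \eqref{eq:moments}, $\Lambda_i$ has mean at least $(1-(c+1)p)m$ and
variance at most $cm$. Its terms are uniformly bounded, so Bernstein's
inequality gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:alg}
Let $\sigma>0$ satisfy $\sigma\gamma=\mathcal O(1)$, put $J=\sigma D(\sigma)$,
and fix $\eta>0$.

(i) Partial recovery is possible with $(1+\eta)K\log(N/K)/J$ non-adaptive
tests.

(ii) Suppose we have a set which, with probability $1-o(1)$, lies in $\cK$ and
omits only $o(K)$ of its members. Then one further stage of $o(K\log N/J)$
tests gives exact recovery.

(iii) Exact recovery is possible with $(1+\eta+o(1))K\log N/J$ tests in two
stages.
\end{lemma}

\begin{IEEEproof}
(i) Choose $p$ so that $(1-p\eps)^K=u^\sigma$. Then
$\sigma/K\le p\le\sigma\gamma/(K\eps)\to0$, and so
$m\ge(1+\eta)\log(N/K)$. Accept the items whose score exceeds
$\tau=(1+\eta/2)\log(N/K)$. By Lemma \ref{lem:score}, the expected number of
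non-defectives accepted is at most $Ne^{-\tau}=o(K)$. The expected number of
defectives missed is also $o(K)$.

(ii) Remove the known items. The number $j$ of remaining defectives is then
known. Let $M\to\infty$ so slowly that $M\sigma/K\to0$ and that $j\le K/(2M)$
with probability $1-o(1)$. Stop if $j=0$ or if this bound fails. Otherwise use
$p=M\sigma/K$. For large $N$,
\[
(1-p\eps)^j\ge e^{-2p\eps j}\ge u^\sigma ,
\]
so the new parameter $\sigma'$ is at most $\sigma$, and
$pD(\sigma')\ge MJ/K$. Hence $c'K\log N/(MJ)$ tests give $m\ge c'\log N$. Take
the threshold $2\log N$ and a large constant $c'$. By Lemma \ref{lem:score},
each item is misclassified with probability at most $N^{-2}$.

(iii) Run (i) with $\log N$ in place of $\log(N/K)$. Now $Ne^{-\tau}\to0$, so
the accepted set satisfies the hypothesis of (ii).
\end{IEEEproof}

\begin{thm}\label{thm:sharp}
(i) In regime (H), the expressions in \eqref{eq:main} are the sharp thresholds
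over all adaptive strategies for partial and exact recovery, respectively. The
first is attained non-adaptively and the second in two stages, with
$\mathcal O(NT)$ decoding operations.

(ii) In regime (F), let $s^*$ maximise $sD(s-1)$ over the positive integers.
Then
\begin{equation}
(1-1/s^*)R\le\Cna\le\Cad\le R .
\end{equation}
As $u\to1$, both capacities are $(1+o(1))\eps\,\xi(b)/2$, uniformly in
$q\in[\eps,1)$.

(iii) In regime (F), if $K=N^{1-o(1)}$, then $K\log K/R$ is the sharp
threshold for adaptive exact recovery. It is attained in three stages.
\end{thm}

\begin{IEEEproof}
(i) By the uniform continuity of $\log\xi$, both bounds in \eqref{eq:est} are
$(1+o(1))\eps\,\xi(b)/2$. Apply Lemmas \ref{lem:one} and \ref{lem:alg}.

(ii) Lemma \ref{lem:one} gives $\Cad\le R$, and Lemma \ref{lem:alg} gives
$\Cna\ge\sigma D(\sigma)$ for every $\sigma>0$. Take $\sigma=s^*-1$ if
$s^*>1$. For the last claim, use \eqref{eq:est} as in (i).

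(iii) The converse is Lemma \ref{lem:one}. For achievability, first apply
Lemma \ref{lem:alg}(i) with $\sigma=1$. This uses
$\mathcal O(K\log(N/K))=o(K\log K)$ tests. With probability $1-o(1)$ it
returns $(1+o(1))K$ candidates with $o(K)$ errors, and we abandon the
procedure if there are more candidates than this.

Divide the candidates into groups of size $s^*$, ignoring any remainder. Test
each group $\lceil(1+\eta)\log K/D(s^*-1)\rceil$ times, for a total of
$(1+\eta+o(1))K\log K/R$ tests. Accept a group if the sum of $\ell_{s^*-1}$
over its outcomes exceeds $(1+\eta/2)\log K$.

A group with $s^*-1$ defectives is accepted with probability at most
$K^{-1-\eta/2}$, by Markov's inequality. The same holds with fewer defectives,
since the sum increases with the number of positive outcomes. A fully
defective group is accepted with probability $1-o(1)$, by the law of large
numbers. The accepted items therefore satisfy the hypothesis of Lemma
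\ref{lem:alg}(ii), which completes the recovery.
\end{IEEEproof}

\section{False Negatives Only}\label{sec:fn}

We now take $q=0$, with $u$ fixed as $N\to\infty$. Our strategy arranges
candidates into pairs whose members are either both defective or both
non-defective. Such a pair can be tested as a single item with dilution
probability $u^2$.

It is convenient to use the $L$-user multiple access channel with binary
inputs $v_1,\dots,v_L$ and $\PP(Y=0)=u^{v_1+\dots+v_L}$. Messages are
independent and uniform. Each encoder sees its own message and the past
outputs, and all parties may share randomness.

\begin{lemma}\label{lem:mac}
If, for some fixed $L$, the sum rate $\rho$ is achievable on this channel with
vanishing error probability, then $\Cad\ge\rho$.
\end{lemma}

\begin{IEEEproof}
By rotating the roles of the users, we may assume that their rates are equal.
Let $\omega\to\infty$ be an integer with $\omega^2=o(\log(N/K))$. Divide the
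items into bins of size $\lfloor N/(\omega K)\rfloor$, discarding the
remainder, and test each bin $\omega$ times. This takes $o(K\log(N/K))$ tests.
At most $K$ bins give a positive result. The expected number of defectives
that are discarded, undetected or in a bin with another defective is $o(K)$.

Group the positive bins into batches of $L$, dropping an incomplete batch.
Treat each bin as a user whose possible messages are its items. In each test
on a batch, pool exactly those items for which the corresponding encoder would
send a $1$.

Given the bin counts and the preliminary outcomes, the defectives in singly
occupied bins have independent uniform positions. A batch of such bins
therefore simulates the channel. For any $\eta>0$, it is decoded with
probability $1-o(1)$ using $(1+\eta)L\log(N/K)/\rho$ tests. The other batches
contribute $o(K)$ expected errors, since $L$ is fixed.
\end{IEEEproof}

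The next construction adapts the list decoding idea of Cover and Leung
\cite{CL}.

\begin{lemma}\label{lem:pair}
Let $B\sim\mathrm{Bin}(L,\nu/L)$ and $X_1,X_2\sim\mathrm{Bern}(p)$ be
independent, and let $Y$ be the outcome for the count $S=B+X_1+X_2$. Let $Y'$
be the outcome for the count $2B'$, where $B'\sim\mathrm{Bin}(L,\nu'/L)$. Here
$0<p<1$ and $0<\nu,\nu'<L$. Put
\[
I_1=I(S;Y),\quad I_2=I(B';Y'),\quad k=I(X_1;X_2|Y,B).
\]
Then
\begin{equation}\label{eq:pair}
\Cad\ge\frac{I_1+k}{1+k/I_2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $r=I(X_1;Y|X_2,B)$. The chain rule and symmetry give
\begin{equation}\label{eq:k}
k=2r-I(X_1,X_2;Y|B),\qquad I(B;Y)+2r=I_1+k .
\end{equation}
Fix a small $\eta>0$. The first phase has length $n$ and uses independent
random codebooks. There are $L$ background users with $\mathrm{Bern}(\nu/L)$
codewords and total rate $I(B;Y)-\eta$. There are also two special users with
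$\mathrm{Bern}(p)$ codewords, each of rate $r-\eta$.

Treating the special users as memoryless noise, the receiver decodes the
background users, by the multiple access coding theorem \cite[Ch.~4]{EK}. It
then lists all pairs of special messages whose codewords are jointly typical
with $(B^n,Y^n)$. The true pair is listed with probability $1-o(1)$. For a
small enough typicality tolerance, the joint typicality lemma \cite[Ch.~2]{EK}
and \eqref{eq:k} bound the expected number of other listed pairs as follows:
\begin{itemize}
\item at most $2e^{-n\eta/2}$ share a message with the true pair;
\item at most $e^{n(k-\eta)}$ share no message with it.
\end{itemize}

Delete every listed pair that shares a message with another listed pair. With
probability $1-o(1)$, the true pair survives and at most $e^{nk}$ pairs
remain. Label them by a random injection into
$\{1,\dots,\lceil e^{nk}\rceil\}$. The list is a function of the feedback and
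its pairs are disjoint. So each special user can find the label of the true
pair from its own message.

Run $L$ independent copies of this phase. In the second phase, the two special
users of each copy send identical inputs, and the background users are silent.
This is an $L$-user channel with parameter $u^2$. By the coding theorem and
symmetry, it conveys the $L$ labels in $Lnk/(I_2-\eta)$ uses.

By \eqref{eq:k}, we have sent $Ln(I_1+k-3\eta)$ nats in $Ln(1+k/(I_2-\eta))$
uses. Apply Lemma \ref{lem:mac} and let $\eta\to0$.
\end{IEEEproof}

Write $\Ent(S)=\E[S\log S]-\E S\log\E S$. For a bounded count $S$, the
expansion $h(\theta)=-\theta\log\theta+\theta+\mathcal O(\theta^2)$ shows that
\begin{equation}\label{eq:ent}
I(S;Y)/\eps\to\Ent(S)\qquad\text{as }u\to1 .
\end{equation}
Let $V_\nu$ be Poisson with mean $\nu$, and set
\[
c_0=\sup_{\nu>0}\Ent(V_\nu)\approx0.58 .
\]
This constant appears in Lapidoth and Shamai's study of the many-user Poisson
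channel \cite{LS}.

The supremum is attained at some finite $\nu_0>0$. To see this, write
$\Ent(V_\nu)=\nu\,\E\log((V_\nu+1)/\nu)$, which exceeds $0.54$ at $\nu=1$. The
inequality $\log(1+x)\le x-x^2/2+x^3/3$, applied to
$x=(V_\nu-\nu)/(\nu+1)$, gives
\[
\Ent(V_\nu)\le\nu\log\frac{\nu+1}\nu-\frac{\nu^2}{2(\nu+1)^2}
+\frac{\nu^2}{3(\nu+1)^3}.
\]
The right side tends to $0$ as $\nu\to0$ and to $1/2$ as $\nu\to\infty$.

\begin{thm}\label{thm:fn}
There is a constant $c_1>c_0$ such that, for $q=0$ and $u\to1$,
\begin{align}
\tfrac12-o(1)&\le\Cna/\eps\le c_0+o(1),\label{eq:na}\\
c_1-o(1)&\le\Cad/\eps\le2+o(1).\label{eq:ad}
\end{align}
\end{thm}

\begin{IEEEproof}
The lower bound in \eqref{eq:na} follows from Theorem \ref{thm:sharp}(ii),
since the tester can add artificial false positives with probability $\eps$.
The upper bound in \eqref{eq:ad} is Theorem \ref{thm:thin}(ii).

For a fixed non-adaptive design, each $S_t$ is hypergeometric. The expectation
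of a convex function of $S_t$ is at most its value for a binomial count with
the same mean \cite[Theorem~4]{Hoeffding}. Replacing each Bernoulli summand by
a Poisson variable with the same mean can only increase it further. Hence
$\Ent(S_t)\le c_0$. By \eqref{eq:poi} with $\mu=\E S_t$, we have
$I(S_t;Y_t)\le\gamma c_0$. Lemma \ref{lem:thin} with $\alpha=0$ completes the
proof of \eqref{eq:na}.

For the remaining bound, use Lemma \ref{lem:pair} with $\nu=\nu_0-2p$ and
$\nu'=\nu_0$. Restricting $k$ to the event $\{B=0,Y=1\}$ gives
\[
k\ge\PP(B=0,Y=1)\,I(X_1;X_2|B=0,Y=1).
\]
As $u\to1$, we have $\PP(Y=1|B=0)\sim2p\eps$. The conditional probabilities of
$(X_1,X_2)=(1,0)$, $(0,1)$ and $(1,1)$ tend to $(1-p)/2$, $(1-p)/2$ and $p$.
Let $\iota(p)$ be the mutual information of this limiting law, so that
$\iota(p)\to\log2$ as $p\to0$. Then
\[
\liminf_{u\to1}k/\eps\ge\kappa:=2p\,\iota(p)\,\PP(B=0).
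\]

As $L\to\infty$, we have $\PP(B=0)\to e^{-\nu}$, $\Ent(B')\to c_0$ and
$\Ent(S)\to\Ent(V_\nu+X_1+X_2)$. The last quantity is $c_0-\mathcal O(p^2)$.
Indeed, replacing each $X_i$ by a Poisson variable of mean $p$ preserves the
mean and changes $\E[S\log S]$ by $\mathcal O(p^2)$.

The gain $\kappa$ is thus linear in $p$, while the loss is quadratic. So we
can fix a small $p$, then a large $L$, and then $c_1>c_0$, such that
\[
\Ent(S)+\kappa/3>c_1,\qquad\Ent(2B')=2\Ent(B')>3c_1/2 .
\]
By \eqref{eq:ent}, for $u$ close to $1$ we have $I_1+k/3>c_1\eps$ and
$c_1\eps/I_2<2/3$. Therefore
\[
I_1+k>c_1\eps+2k/3\ge c_1\eps\,(1+k/I_2),
\]
and \eqref{eq:pair} gives $\Cad\ge c_1\eps$.
\end{IEEEproof}

The linear gain comes from the absence of false positives. A positive test
with no background defective must be explained by one of the two special
users. Their inputs then become strongly dependent, however rarely they take
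part.

\section{Conclusions}

We have found the sharp thresholds for adaptive group testing when $u\to1$,
$q\ge1-u$ and $K(1-u)\to\infty$. In that regime adaptivity gives no
first-order gain for partial recovery, and two stages suffice for optimal
exact recovery. Without false positives, adaptivity improves the capacity by a
factor bounded away from one as $u\to1$. This gives an operational sense to
the suggestion in \cite{SJ} that false negatives alone are the easier kind of
noise.

We have not determined $\Cad$ at a fixed level of dilution, where we show that
it lies strictly below the Shannon capacity. Nor have we found its leading
constant at $q=0$, which Theorem \ref{thm:fn} places only in $(c_0,2]$. The
right side of \eqref{eq:Cthin} is a concave maximisation, and evaluating it
more carefully may narrow this interval. It would also be of interest to
locate the value of $q/(1-u)$ at which the first-order gain from adaptivity
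disappears.

\begin{thebibliography}{99}

\bibitem{Aldridge} M.~Aldridge, ``Adaptive group testing as channel coding
with feedback,'' in \emph{Proc. IEEE ISIT}, 2012. arXiv:1203.5927.

\bibitem{AJS} M.~Aldridge, O.~Johnson and J.~Scarlett, ``Group testing: an
information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory},
vol.~15, no.~3--4, 2019.

\bibitem{AGB} G.~Arpino, N.~Grometto and A.~S.~Bandeira, ``Group testing in
the high dilution regime,'' arXiv:2102.01200, 2021.

\bibitem{AS} G.~Atia and V.~Saligrama, ``Boolean compressed sensing and noisy
group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

\bibitem{BJA} L.~Baldassini, O.~Johnson and M.~Aldridge, ``The capacity of
adaptive group testing,'' in \emph{Proc. IEEE ISIT}, 2013. arXiv:1301.7023.

\bibitem{CJZ} X.~Cheng, S.~Jaggi and Q.~Zhou, ``Generalized group testing,''
arXiv:2102.10256, 2021.

\bibitem{CO} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg,
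M.~Rolvien and O.~Scheftelowitsch, ``Noisy group testing via spatial
coupling,'' arXiv:2402.02895, 2024.

\bibitem{CL} T.~M.~Cover and C.~S.~K.~Leung, ``An achievable rate region for
the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory},
vol.~27, no.~3, 1981.

\bibitem{Dorfman} R.~Dorfman, ``The detection of defective members of large
populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.

\bibitem{EK} A.~El~Gamal and Y.-H.~Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.

\bibitem{HW} A.~P.~Hekstra and F.~M.~J.~Willems, ``Dependence balance bounds
for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35,
no.~1, 1989.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{LS} A.~Lapidoth and S.~Shamai, ``The Poisson multiple-access
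channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~2, 1998.

\bibitem{MM} M.~B.~Malyutov and P.~S.~Mateev, ``Screening designs for
non-symmetric response function,'' \emph{Mat. Zametki}, 1980.

\bibitem{Scarlett} J.~Scarlett, ``Noisy adaptive group testing: bounds and
algorithms,'' arXiv:1803.05099, 2018.

\bibitem{SC} J.~Scarlett and V.~Cevher, ``Near-optimal noisy group testing via
separate decoding of items,'' arXiv:1710.08704, 2017.

\bibitem{SJ} D.~Sejdinovic and O.~Johnson, ``Note on noisy group testing:
asymptotic bounds and belief propagation reconstruction,'' in \emph{Proc.
Allerton Conf.}, 2010. arXiv:1010.2441.

\end{thebibliography}

\end{document}
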